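# Exact Optimality of Overlapping Progressive Interval Heuristics for Multi-Item Capacitated Lot Sizing under Small Continuous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive interval heuristics for multi-item capacitated lot sizing are known to be asymptotically optimal on random instances. This paper shows that they become *exactly* optimal when consecutive intervals overlap by $O(\log T)$ periods, where $T$ is the planning horizon.

We assume independent periods, bounded costs, holding costs bounded away from zero, and identically distributed pairs of aggregate demand and capacity, with light-tailed demand and mean capacity above mean demand. The data must have a continuous component, however narrow, on which capacity exceeds demand. With a joint setup cost and strictly nonspeculative costs, noise in the aggregate demand suffices, and the costs may be constant. With speculative costs or item setups, we fix the number of items and require noise in the item demands, holding costs and setup costs.

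In both cases forecast horizons have exponential tails. With probability one, for all large $T$, the heuristic returns an optimal plan whenever one exists. It runs in polynomial time, with a degree that depends on the distribution. An example shows that the logarithmic order of the overlap is best possible.

## 1 Introduction

This paper asks how far ahead one must look to solve a random multi-item capacitated lot sizing problem exactly. In this problem, $N$ items share a facility of limited capacity over $T$ periods. Known demands must be met on time, at minimum total setup, order and holding cost. The problem is NP-hard even for one item (Florian et al. 1980).

The *progressive interval* heuristics of Federgruen, Meissner and Tzur (2007) solve the problem over a growing horizon, keeping only the setups of the last $\tau$ periods free. Stadtler (2003) uses a related scheme. Federgruen and Meissner (2005) analyze these heuristics on random instances with a joint setup cost. For disjoint intervals whose length grows faster than $\log T$, they prove that the relative optimality gap tends to zero almost surely. Their argument charges a loss at every interval boundary, so its bound on the absolute gap grows with $T$. They point out that overlapping intervals allow decisions to be revisited, but their theorems make no use of this.

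We show that overlap removes the loss altogether. Let $\omega$ be the number of periods that consecutive intervals share. Under conditions (A) and (B) of §2, which formalize the assumptions in the abstract, we prove the following.

1. The probability that the forecast horizon exceeds $n$ periods is exponentially small in $n$ (Theorem 1).
2. An overlap of order $\log T$ gives an optimal plan almost surely for all large $T$, provided the instance is feasible (Theorem 2). This also holds for a rolling horizon planner who sees only $O(\log T)$ periods ahead.
3. If demand never exceeds capacity, the expanding horizon heuristic has an expected gap per period of $e^{-\Omega(\omega)}$, uniformly in $T$ (Theorem 3).
4. In a single-item example with constant costs, the expected gap per period is at least of order $3^{-\omega}/\tau$ (Theorem 4). Disjoint intervals therefore lose order $1/\tau$ per period.

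The proofs exhibit blocks of data that force any two optimal plans to hold the same inventory vector at some period, whatever the surrounding instances are. The obstacle is that inventories are continuous. It can pay to carry a tiny quantity for a very long time to save one setup, so plans that are close need not meet. We use blocks whose data lie just off a lattice, on the side that leaves a little capacity unused. The lattice makes one plan strictly preferable, and the unused capacity absorbs whatever is carried in from outside.

The resulting constants are very large. Our theorems identify the right orders of growth, but do not give practical interval lengths. Purely discrete demand is not covered.

We close this section with the related literature. Horizon theory for lot sizing begins with Wagner and Whitin (1958); Chand et al. (2002) survey it. Chand et al. (1990) prove existence results for undiscounted models, Federgruen and Tzur (1994) detect minimal forecast horizons, and Lee and Denardo (1986) bound the error of a rolling horizon. These papers treat one uncapacitated item. We know of no earlier tail bound for forecast horizons in the capacitated multi-item model with setups, and of no exactness guarantee for progressive interval heuristics on such instances.

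Exponential decay of sensitivity is known for continuous programs under second-order conditions (Shin et al. 2022). For linear programs, the rate of Shin and Zavala (2020) depends on the conditioning of the optimal bases. Gamarnik et al. (2014) prove correlation decay in random networks with finite decision sets, under conditions such as weak interaction relative to the noise.

Three of our ideas are borrowed. Waiting for a pattern that erases the initial state is the memory loss method for random max-plus matrices (Mairesse 1997, Merlet 2004). Adding small noise to arbitrary data is the viewpoint of smoothed analysis (Spielman and Teng 2004). The cost perturbation in §5 is the classical device of exposing a farthest point (see Edelstein 1966).

§2 specifies the model and the heuristics. §3 derives Theorems 1–3 from one proposition. That proposition is proved in §4 for nonspeculative costs, and in §5 for general costs and item setups. §6 gives the lower bounds.

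## 2 The model and the class of progressive interval heuristics

Period $t$ has demands $d_{it}\ge0$, capacity $C_t\ge 0$, unit order costs $c_{it}$, holding costs $h_{it}$, a joint setup cost $K_t$ and item setup costs $k_{it}$. We collect these data in a vector $\xi_t$. The decisions are orders $x_{it}$, ending inventories $I_{it}$ and binary setups $Y_t,y_{it}$. Aggregates over the items are written $D_t$, $x_t$ and $I_t$. The problem is

$$
\text{(P)}\qquad z^*=\min\sum_{t=1}^T\Big[K_tY_t+\sum_{i=1}^N(k_{it}y_{it}+c_{it}x_{it}+h_{it}I_{it})\Big]
$$

subject to

$$
I_{it}=I_{i,t-1}+x_{it}-d_{it},\quad x_t\le C_tY_t,\quad x_{it}\le C_ty_{it},\quad x_{it},I_{it}\ge0,\quad I_{i0}=0 .
$$

Either type of setup may be absent, which means that it is fixed at one and costs nothing. A *plan* is a feasible solution.

The minimum reserve stocks are given by $I^0_T=0$ and $I^0_{t-1}=(I^0_t+D_t-C_t)^+$. Problem (P) is feasible exactly when $I_0^0=0$. We write $P(n)$ for its restriction to periods $1,\dots,n$, with the added constraint $I_n\ge I_n^0$.

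Our first assumption is modeled on that of Federgruen and Meissner (2005).

**(A)** The vectors $\xi_t$ are independent. The pairs $(D_t,C_t)$ have a common law, with $ED<EC$ and $Ee^{\theta D}<\infty$ for some $\theta>0$. All costs are nonnegative, $c_{it}\le\bar c$, and $0<h_*\le h_{it}\le\bar c$. The setup costs of each period total at most $\bar K$.

Under (A), there is a positive probability that (P) is feasible for every $T$. The second assumption supplies the noise.

**(B)** There are $p,\sigma\in(0,1]$ and probability measures $\nu_t$ with $\Pr[\xi_t\in\cdot\,]\ge p\,\nu_t(\cdot)$. Under $\nu_t$, the law of $C_t$ does not depend on $t$, and $D_t\le C^\circ-\sigma$, where $C^\circ$ is the essential infimum of that law. Moreover, one of the following holds.

- **(B1)** There are only joint setups, and always $h'_{it}:=c_{it}+h_{it}-c_{i,t+1}\ge h_*$. Under $\nu_t$, the aggregate demand $D_t$ is uniform on an interval of length $\sigma$. It is independent of the capacity, the costs and the item mix $(d_{it}/D_t)_i$.
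- **(B2)** Under $\nu_t$, each $d_{it}$, each $h_{it}$ and each setup cost present in the model is uniform on an interval of length $\sigma$. These variables are independent of each other and of $(C_t,c_{1t},\dots,c_{Nt})$.

The intervals may depend on $t$, and $p$ and $\sigma$ may be arbitrarily small. For example, (B1) holds with constant costs and constant capacity if the demand vectors are i.i.d. with a density that is continuous and positive at some point where total demand is below capacity.

Constants below never depend on $T$, $\tau$ or $\omega$. Under (B1), they depend only on $p$, $\sigma$, the cost bounds, the law of $(D,C)$ and the law of $C$ under $\nu_t$. In particular, they do not otherwise depend on $N$. By conditioning, (B1) therefore also covers any cost process that obeys the stated bounds and is independent of the demands and capacities.

A progressive interval heuristic has integer parameters $T\ge\tau>\omega\ge0$ and horizons

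$$T_\ell=\min\{T,\ \tau+(\ell-1)(\tau-\omega)\},\qquad \ell=1,\dots,J,$$

where $J$ is the first index with $T_J=T$. Iteration $\ell$ finds any optimal solution of $P(T_\ell)$ with some variables fixed at their values from iteration $\ell-1$. These are the setups up to period $T_\ell-\tau$ and the orders up to some period $t_\ell\le T_\ell-\tau$. The choice $t_\ell=0$ gives the *expanding horizon* heuristic, and $t_\ell=T_\ell-\tau$ gives the *rolling horizon* heuristic. We write $z^H$ for the final cost.

## 3 Almost sure exact optimality

Choose $s\in(0,\sigma]$ and $\bar C\ge C^\circ+1$ so that

$$\zeta_t=D_t-\min(C_t,\bar C)+s$$

has negative mean. Put $Z_T=0$ and $Z_{t-1}=(Z_t+\zeta_t)^+$, so that $Z_t\ge I_t^0$. Call period $t$ *calm* if $Z_t=0$. This event depends only on the data after $t$. Finally, let

$$\Lambda=\lceil(\bar c+\bar K/s)/h_*\rceil,\qquad U=2\Lambda\bar C+s .$$

**Lemma 1.** *Consider the problem on periods up to $n$, with zero initial stock and a constraint $I_n\ge\rho$, where $0\le\rho\le Z_n$. Some setups up to period $t\le n$ may be fixed. Every optimal plan has $I_t\le Z_t+U$.*

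*Proof.* An optimal plan has $I_n=\rho$, since otherwise an order could be reduced. Also, $\sum_{j=t+1}^r\zeta_j\le Z_t-Z_r$ for all $r\ge t$.

Let $r$ be the first period after $t+\Lambda$ with $x_r\le C_r-s$. For $t+\Lambda<j<r$ we have $x_j-D_j\ge-\zeta_j$. For every $j$ we have $-D_j\ge-\zeta_j-\bar C$. Hence the number of units ordered before period $r-\Lambda$ and still in stock at the end of period $r-1$ is at least

$$I_t+\sum_{j=t+1}^{r-\Lambda-1}x_j-\sum_{j=t+1}^{r-1}D_j\ \ge\ I_t-Z_t-2\Lambda\bar C .$$

If this is at least $s$, open all setups in period $r$ and postpone $s$ of these units to $r$. The saving is at least $s(\Lambda+1)h_*-s\bar c-\bar K>0$, a contradiction.

If no such $r$ exists, the same inequalities give $Z_n\ge I_n\ge I_t-Z_t+Z_n-\Lambda\bar C$. ∎

A *block* is a sequence of data for $L$ consecutive periods, which we number $1,\dots,L$. A *test plan* for the block is a plan with two properties:

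- It is optimal for some instance that contains the block and obeys our cost restrictions. That instance starts without stock. It may have a lower bound on its final aggregate inventory, and fixed setups before the block.
- It has $I_t\le U$ for $t=0,\dots,L$.

The block is *synchronizing* if $\zeta_t\le0$ throughout, and any two test plans have the same inventory vector at the end of some period of the block. The two plans may come from different instances. Being synchronizing is thus a property of the block's data alone.

**Proposition 1.** *Under (A) and (B) there are $L$ and $q>0$ such that any $L$ given consecutive periods form a synchronizing block with probability at least $q$.*

The proof occupies §4 and §5. A *barrier* is a synchronizing block whose last period is calm. In a barrier, $Z_t=0$ for $t=0,\dots,L$. The optimal plans in Lemma 1 are therefore test plans for it, provided their horizon contains the block and their fixed setups precede it.

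**Theorem 1.** *Under (A) and (B) there are $a,b>0$ with the following property. Whenever $t+n\le T$, periods $t+1,\dots,t+n$ contain a barrier with probability at least $1-ae^{-bn}$. On this event, if (P) is feasible and $t+n\le n'\le T$, every optimal plan of $P(t+n)$ agrees in periods $1,\dots,t$ with some optimal plan of $P(n')$.*

*Proof.* Choose $\theta>0$ with $\varphi=Ee^{\theta\zeta_1}<1$. Since $Z_j$ is a maximum of partial sums, $Ee^{\theta Z_j}\le1/(1-\varphi)$.

Let $H$ be the number of calm periods among $t,\dots,t+n-1$. As $\zeta_j\ge-\bar C$, we have $Z_{j-1}\le Z_j+\zeta_j+\bar C\,\mathbf 1\{Z_{j-1}=0\}$. Summing gives

$$0\le Z_{t+n}+\sum_{j=t+1}^{t+n}\zeta_j+\bar CH .$$

By Markov's inequality,

$$\Pr[H\le\varepsilon n]\le e^{\theta\varepsilon\bar Cn}\varphi^n/(1-\varphi),$$

which is exponentially small for a small enough constant $\varepsilon>0$.

Now reveal the data backwards in time. On reaching a calm period $j$ with $t+L\le j<t+n$, inspect the block that ends at $j$, and resume at $j-L$. There are at least $H/L-1$ inspections. Each inspected block is independent of the data already revealed, so it is synchronizing with conditional probability at least $q$. The probability of finding no barrier is therefore at most $\Pr[H\le\varepsilon n]+(1-q)^{\lfloor\varepsilon n/L\rfloor-1}$.

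For the last assertion, let $z$ and $z'$ be optimal for $P(t+n)$ and $P(n')$. They have the same inventory vector at some period $r$ of the barrier. Up to $r$, plan $z$ costs no more than $z'$, since otherwise it could be improved by following $z'$ until $r$. Hence $z$ up to $r$, followed by $z'$, is optimal for $P(n')$. ∎

**Theorem 2.** *Under (A) and (B), every progressive interval heuristic satisfies*

$$\Pr[\text{(P) is feasible and the heuristic does not return an optimal plan}]\le aJe^{-b\omega}.$$

*Take $\omega=\lceil(3/b)\ln T\rceil$ and $\tau=2\omega$. With probability one, for all large $T$, the heuristic solves (P) exactly whenever (P) is feasible. It can be run in time polynomial in $N$ and $T$ under (B1), and polynomial in $T$ for fixed $N$ under (B2).*

*Proof.* Except with probability $aJe^{-b\omega}$, each interval $(T_\ell-\omega,T_\ell]$ with $\ell<J$ contains a barrier. We show by induction that the plan $z^\ell$ of iteration $\ell$ is then optimal for $P(T_\ell)$ *without* fixed variables.

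Nothing is fixed in the first iteration. Iteration $\ell+1$ fixes variables only up to period $T_{\ell+1}-\tau\le T_\ell-\omega$. By Theorem 1, some optimal plan of $P(T_{\ell+1})$ agrees with $z^\ell$ on those periods. Fixing them therefore loses nothing, and the induction is complete.

For the stated $\omega$, the failure probability is at most $aT^{-2}$, and the Borel–Cantelli lemma applies. With $m$ setup variables per period, an iteration requires at most $2^{m\tau}=T^{O(m/b)}$ minimum cost flow computations. Under (B1), $m=1$. ∎

The proof is unchanged if the constraints $I_{T_\ell}\ge I^0_{T_\ell}$ are dropped, because Lemma 1 allows $\rho=0$. The rolling horizon heuristic then uses no information beyond its current interval, and still attains the cost of the best plan made with full knowledge of the future.

**Theorem 3.** *Assume (A), (B) and $D\le C$ almost surely. There is a constant $a'$ such that the expanding horizon heuristic satisfies $E[z^H-z^*]\le a'Je^{-b\omega/2}$.*

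*Proof.* All reserve stocks are zero, and every iteration is feasible. Let $Q_\ell$ be the optimal cost of (P) with the setups fixed as in iteration $\ell$, and let $\tilde z$ attain it. Then $Q_1=z^*$ and $Q_J=z^H$.

If $(T_\ell-\omega,T_\ell]$ contains a barrier, then $z^\ell$ and $\tilde z$ meet in it. Splicing them as in Theorem 1 gives $Q_{\ell+1}\le Q_\ell$.

In any case, $z^\ell$ ends without stock and costs no more than $\tilde z$ on $[1,T_\ell]$. Continue it with an optimal plan $z^\circ$ for the remaining periods. Let $g$ be the last period of the first barrier after $T_\ell$, or $T$ if there is none. If there is such a barrier, $z^\circ$ meets $\tilde z$ in it and costs no more than $\tilde z$ afterwards. By Lemma 1 and $x_t\le D_t+I_t$,

$$Q_{\ell+1}-Q_\ell\le\Xi_\ell:=\sum_{t=T_\ell+1}^{g}\big[\bar K+\bar c\,(D_t+2Z_t+2U)\big].$$

The summands have bounded fourth moments, and $g-T_\ell$ has an exponential tail by Theorem 1. The inequalities of Minkowski and Hölder therefore bound $E\,\Xi_\ell^2$ by a constant. Apply the Cauchy–Schwarz inequality on the event that $(T_\ell-\omega,T_\ell]$ contains no barrier, and sum over $\ell$. ∎

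## 4 Nonspeculative costs

In this section and the next, fix $u\in(0,s/2]$ such that $C^\circ/u$ is an integer. For $\beta>0$, put $\kappa(\beta)=\nu_t\{C^\circ\le C_t\le C^\circ+\beta\}$, which is positive by the definition of $C^\circ$. All blocks that we construct have $D_t+s\le C_t\le\bar C$, and hence $\zeta_t\le0$.

Assume (B1). Eliminating the orders shows that the cost of a plan on periods up to $n$ equals its *net cost*

$$\sum_tK_tY_t+\sum_{t<n}\sum_ih'_{it}I_{it},$$

plus terms that depend only on the demands and the initial and final inventories.

**Lemma 2.** *Given any plan, there is a plan with the same setups and final inventories, in which no $I_{it}$ is larger, and*

$$I_{t-1}=(I_t+D_t-C_tY_t)^+\quad\text{for all }t.\tag{1}$$

*Its cost is lower by at least $h_*$ times the decrease in $\sum_tI_t$. In particular, optimal plans satisfy (1).*

*Proof.* Among plans with these setups and final inventories, and with no larger $I_{it}$, minimize $\sum_tI_t$. If $I_{i,t-1}>0$ and $x_t<C_tY_t$, part of the last order of item $i$ before $t$ can be postponed to $t$. Thus $I_{t-1}>0$ implies $x_t=C_tY_t$, which gives (1). The cost statement follows from $h'_{it}\ge h_*$. ∎

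Set

$$n_0=\lfloor U/s\rfloor+1,\qquad R=n_0+\Big\lfloor\frac{2\bar K}{h_*u}\Big\rfloor+1,\qquad\beta=\frac u{8R},\qquad G=16R .$$

Let $D_t^\circ$ be a multiple of $u$ in the upper half of the interval of $D_t$. Call a block *near-lattice* if

$$D_t^\circ-D_t\in[\beta,3\beta]\quad\text{and}\quad C_t-C^\circ\in[0,\beta]\qquad\text{for all }t.$$

A *regeneration point* of a plan is a time $t\in\{0,\dots,L\}$ with $I_t=0$.

**Lemma 3.** *Every test plan of a near-lattice block has the following properties.*

*(a) Any $G+1$ consecutive times in $\{0,\dots,L\}$ include a regeneration point.*

*(b) Successive regeneration points are at most $R$ apart, and $I_t\ge u/2$ strictly between them.*

*(c) If $t-1$ is a regeneration point other than the last, then $Y_t=1$ and $x_t\le C_t-\beta$.*

*Proof.* We first show that the inventory cannot be at least $u/2$ at $R$ consecutive times $t,\dots,t+R-1$. Suppose that it is. By (1), each setup in periods $t+1,\dots,t+R-1$ raises the inventory by at least $s$. Since the inventory is at most $U$, one of the last $n_0$ of these periods, say $r$, has no setup.

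Open period $r$ and apply Lemma 2. By backward induction in (1), each of $I_t,\dots,I_{r-1}$ falls by at least $u/2$. This saves at least $h_*(u/2)(R-n_0)>\bar K$, contradicting optimality.

Now put $e_t=D_t^\circ-D_t+(C_t-C^\circ)Y_t\in[\beta,4\beta]$. By (1),

$$I_{t-1}>0\quad\Longrightarrow\quad I_{t-1}\equiv I_t-e_t\pmod u.\tag{2}$$

(a) Suppose that $G+1$ consecutive inventories are positive. Read backwards, their residues move down by steps of at most $4\beta=u/(2R)$, and by at least $G\beta=2u$ in total. They therefore cross the whole of $[u/2,u)$, and at least $R$ consecutive residues lie in it. This was just excluded.

(b) Consider a run of positive inventories that ends just before a regeneration point $g$. For $j$ in the run with $g-j\le R$, (2) gives $I_j\equiv-(e_{j+1}+\dots+e_g)$. The sum lies in $(0,u/2]$, so $I_j\ge u/2$. Hence the run has fewer than $R$ terms.

(c) Since $D_t>0$, we have $Y_t=1$. Let $g\ge t$ be the next regeneration point. The unused capacity $C_t-D_t-I_t$ is nonnegative and congruent to $e_t+\dots+e_g\in[\beta,u/2]$. It is therefore at least $\beta$. ∎

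*Proof of Proposition 1 under (B1).* Put

$$m_0=\frac{2(R+G)\bar K}{h_*\beta}+2G,$$

and choose $L\ge R(2m_0+2)$. Fix the costs, the item mixes and capacities in $[C^\circ,C^\circ+\beta]$. Start from *base* demands with $D_t^\circ-D_t\in[2\beta,3\beta)$.

Let $z^r$ be an optimal plan for the base block alone, with zero initial and final stock, and let $V$ be its net cost. By Lemma 1 it is a test plan. Let $S$ be the set of periods $t\in\{1,\dots,L\}$ in which $z^r$ starts without stock. Lemma 3(b) gives $|S|\ge L/R$.

Form the *raised* block by adding $\beta$ to $D_t$ for each $t\in S$, keeping the item mix. This block is again near-lattice. By Lemma 3(c), $z^r$ can meet each added demand in its own period. Its setups, inventories and net cost are then unchanged.

We claim that the raised block is synchronizing. Let $z$ be any test plan for it, with first and last regeneration points $f\le G$ and $g\ge L-G$.

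One plan on $(f,g]$ orders lot-for-lot until the next regeneration point of $z^r$. It then follows $z^r$ to its last regeneration point not after $g$, and finishes lot-for-lot. By optimality, the net cost of $z$ on $(f,g]$ is thus at most $V+2R\bar K$. Extend this part of $z$ lot-for-lot to the whole block. The result starts and ends without stock, satisfies (1), and has net cost at most $V+2(R+G)\bar K$.

Now return to the base demands. Cancel the units ordered for the added demand, and apply Lemma 2. No inventory increases. For $t\in S$, (1) shows that $I_{t-1}$ falls to at most $(I_{t-1}-\beta)^+$.

Let $m'$ count the $t\in S$ with $f\le t-1\le g$ for which $z$ has $I_{t-1}>0$. Each of these inventories is at least $u/2\ge\beta$, so each falls by at least $\beta$. Since $z^r$ is optimal for the base block,

$$V\le V+2(R+G)\bar K-h_*\beta m'.$$

At most $2G$ of the times $t-1$ lie outside $[f,g]$. Hence $z$ has $I_{t-1}=0$ for all but $m_0$ of the periods $t\in S$. As $|S|\ge2m_0+2$, any two test plans share a regeneration point other than time $0$. This proves the claim.

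It remains to bound the probability. Choose $S$ measurably, for example as the first set in a fixed order that arises from an optimal plan. The map from base to raised demands is a piecewise translation. It is injective, because $t\in S$ exactly when the raised demand has $D_t^\circ-D_t\in[\beta,2\beta)$. Its image therefore has volume $\beta^L$. Integrating over the other data, we may take $q=(p\,\kappa(\beta)\beta/\sigma)^L$. ∎

## 5 Speculative costs and item setups

Under (B2), optimal plans need not have regeneration points. We instead show that they meet at a possibly nonzero inventory vector.

For fixed setups, (P) is a minimum cost flow problem. The network has a source $o$, period nodes $t$, and item nodes $(i,t)$ with demands $d_{it}$. Its arcs are:

- source arcs $o\to t$, of capacity $C_tY_t$;
- uncapacitated order arcs $t\to(i,t)$, present when $y_{it}=1$;
- uncapacitated inventory arcs $(i,t)\to(i,t+1)$.

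We use two standard facts (Ahuja et al. 1993). First, if all demands and bounds of a flow polytope are multiples of $u$, so are the coordinates of its vertices. Second, a nonnegative flow is a sum of flows on simple directed cycles and on simple directed paths between unbalanced nodes.

*Proof of Proposition 1 under (B2).* Let $d_{it}^\circ\ge u$ be a multiple of $u$ in the upper half of the interval of $d_{it}$. The *lattice data* are the demands $d^\circ_{it}$ and the capacity $C^\circ$. The block length $L$ will be chosen at the end. Put $\beta=u/(4NL)$, and consider *actual data* with

$$d_{it}^\circ-d_{it}\in[\beta,2\beta],\qquad C_t-C^\circ\in[0,\beta].\tag{3}$$

Let $\bar U\ge U$ be a multiple of $u$. In Steps 1 and 2 we consider plans on the block with all $I_{it}\in[0,\bar U]$. Write $F(z)$ for the cost incurred in the block. Write $\|z-z'\|$ for the $\ell_1$ distance between the item inventories and setups of $z$ and $z'$ in periods $1,\dots,L$.

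For either set of data, any two inventory vectors in $[0,\bar U]^N$ can be *connected* over any interval of at least $n_1=(N+2)\bar U/u$ periods. To do so, open all setups. Run the stocks down to zero, which takes at most $2\bar U/u$ periods since $d_{it}\ge u/2$. Then build up the target, one item at a time, by $u$ per period. For lattice data and endpoints, all quantities remain multiples of $u$.

**Step 1: a strictly preferred lattice plan.** Let $\mathcal L$ be the finite set of plans for the lattice data that start and end without stock, and whose quantities are multiples of $u$. Fix the costs $c_{it}$. Let $F_0$ be the cost function with all holding and setup costs at the midpoints of their intervals. With $\eta=\sigma/(8\bar U)$, choose $z^r\in\mathcal L$ to minimize

$$F_0(z)-\eta\sum_{i,t}I_{it}^2 .$$

Lower each $h_{it}$ by $2\eta I^r_{it}\le\sigma/4$. Lower by $\sigma/4$ the cost of each setup that $z^r$ opens, and raise the other setup costs by $\sigma/4$. Completing the square shows that the resulting cost function $F_1$ satisfies, for $z\in\mathcal L$,

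$$F_1(z)-F_1(z^r)\ge\eta\sum_{i,t}(I_{it}-I^r_{it})^2+\frac\sigma4\,\#\{\text{differing setups}\}\ge\eta u\,\|z-z^r\| .$$

The last inequality holds because nonzero inventory differences are at least $u$.

Put $\gamma=\eta u/2$, and let the actual holding and setup costs be within $\gamma$ of those of $F_1$. They then lie in their intervals, and

$$F(z)-F(z^r)\ge\gamma\|z-z^r\|\qquad(z\in\mathcal L).\tag{4}$$

We also require the costs to be *generic*: no integer combination of the $c_{it}$ and $h_{it}$ vanishes if some $h_{it}$ has a nonzero coefficient. This excludes a null set.

Conditions (3) and these cost conditions hold with probability at least

$$q=\big[p\,\kappa(\beta)\,(\beta/\sigma)^N(2\gamma/\sigma)^{2N+1}\big]^L .$$

We show that they make the block synchronizing when $L$ is large.

**Step 2: all test plans are close to $z^r$.** Choose $M$, independent of $L$, such that replacing any $2n_1+1$ periods of a plan changes $F$ and $\gamma\|\cdot-z^r\|$ by at most $M$ in total. This is possible because costs, orders and inventories are bounded.

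Let $z$ be a test plan, restricted to the block, and fix its setups. Consider the flow polytope for the lattice data with three relaxations:

- each demand may be short by up to $u$;
- each open period may use up to $u$ extra capacity;
- the initial and final inventories are free in $[0,\bar U]^N$.

By (3), $z$ is a point of this polytope whose shortages and extra capacity total at most $(2N+1)\beta L\le u$. Write $z$ as the expectation of a random vertex $\hat z$. Call a period *defective* if it is $1$ or $L$, or if $\hat z$ has a shortage or uses extra capacity in it. Vertices lie on the lattice, so the expected number of defective periods is at most three.

On each maximal interval of periods within distance $n_1$ of a defective period, replace $\hat z$ by a connecting plan. Use zero stock at times $0$ and $L$. The result belongs to $\mathcal L$, so (4) gives

$$F(\hat z)-F(z^r)\ge\gamma\|\hat z-z^r\|-M\cdot\#\{\text{defective periods}\}.$$

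Since $F$ is linear and the distance is convex, taking expectations yields

$$F(z)-F(z^r)\ge\gamma\|z-z^r\|-3M .$$

For an upper bound, cancel the surplus units of $z^r$ to obtain a plan for the actual data, of no greater cost. Replace its first and last $n_1$ periods by connections to the boundary inventories of $z$. Optimality of $z$ gives $F(z)\le F(z^r)+2M$. Therefore

$$\|z-z^r\|\le A:=5M/\gamma,\tag{5}$$

where $A$ does not depend on $L$.

**Step 3: four cells.** Let $z$ and $z'$ be two test plans. Let $\delta_t$ be the contribution of period $t$ to $\|z-z^r\|+\|z'-z^r\|$, so that $\sum_t\delta_t\le2A$.

At most $8A/u$ periods have $\delta_t\ge u/4$. For large $L$ there is thus a run of $9\lambda$ periods with $\delta_t<u/4$, where $\lambda\ge\varepsilon L$ and $\varepsilon>0$ does not depend on $L$. On this run, $z$, $z'$ and $z^r$ have the same setups.

Divide the run into nine equal parts. In the five odd-numbered parts choose periods $t_0<\dots<t_4$ with $\delta_{t_j}\le2A/\lambda$. *Cell* $j$, for $j=1,\dots,4$, is the subnetwork induced by $o$ and the nodes of periods $t_{j-1}+1,\dots,t_j$. Each cell has at least $\lambda$ periods. The inventory arcs leaving periods $t_0,\dots,t_4$ belong to no cell.

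On every arc of a cell, $z$ and $z'$ differ from $z^r$ by less than $u$. For order and source arcs this follows from the balance equations, which bound the difference by $\delta_{t-1}+\delta_t+2N\beta<u$.

**Step 4: most nodes are tied to the source.** Orient each arc according to the sign of $w=z-z^r$, and discard the arcs with $w=0$. By (3), $w$ has net outflow at least $\beta$ at every item node. Its net outflow at period nodes is zero.

In cell $j$, consider the set of nodes that have no directed path to $o$ within the cell. Flow can leave this set only through the inventory arcs of periods $t_{j-1}$ and $t_j$. So $\beta$ times the number of its item nodes is at most the total of $|w|$ on those arcs. The same holds for $z'-z^r$.

Call an item node $v$ *tied* if, within its cell, it has a simple directed path $P_v$ to $o$ for $z-z^r$, and one, $P_v'$, for $z'-z^r$. The number of untied item nodes in cell $j$ is at most

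$$\frac{\delta_{t_{j-1}}+\delta_{t_j}}{\beta}\le\frac{4A}{\lambda\beta}\le\frac{16AN}{\varepsilon u}.$$

This bound does not depend on $L$. Choose $L$ so large that it is below $\varepsilon L$. Then every cell contains a period all of whose item nodes are tied.

A small amount of flow can be sent along $P_v$ in *both* $z$ and $z'$. Indeed, its forward arcs are open and uncapacitated, since a source arc can only be traversed backwards on the way to $o$. On each backward arc, $z^r$ is positive and hence at least $u$, so $z$ and $z'$ are positive by Step 3. In $z$, flow can also be sent along the reverse of $P_v$, since this moves each arc towards $z^r$. The symmetric statements hold for $P'_v$.

Count the cost of a backward arc negatively. The circulation $P_v'-P_v$ is a feasible direction at $z$, and $P_v-P'_v$ is one at $z'$. Optimality of both plans gives

$$\operatorname{cost}(P_v)=\operatorname{cost}(P_v')=:\pi_v .$$

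**Step 5: the plans meet at $t_2$.** Suppose that $z$ and $z'$ differ on an inventory arc leaving period $t_2$. Restrict $z'-z$ to the four cells and the adjoining inventory arcs, and orient it by sign. It is balanced at every period and item node of the cells. Decompose it into simple paths and cycles. Each of these can be traversed forwards in $z$ and backwards in $z'$. One of them contains the given arc.

If it is a cycle, optimality of both plans forces its cost to be zero. It contains an inventory arc, so this contradicts genericity.

Otherwise it is a path, and it visits $o$ at most once. In at least one direction from the given arc, it therefore reaches period $t_0$ or period $t_4+1$ without meeting $o$. On the way it visits an item node in every period of cells 1 and 2, or in every period of cells 3 and 4. Hence it has a subpath $\Gamma$ from a tied node $v$ to a tied node $v'$ in an adjacent cell, and $\Gamma$ avoids $o$.

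The circulation $\Gamma+P_{v'}-P_v$ is a feasible direction at $z$. The circulation $-\Gamma+P_v'-P'_{v'}$ is a feasible direction at $z'$. Their costs are opposite and both are nonnegative, so

$$\operatorname{cost}(\Gamma)+\pi_{v'}-\pi_v=0 .$$

But $\Gamma$ uses an inventory arc between the two cells, and neither $P_v$ nor $P_{v'}$ uses that arc. Its holding cost has coefficient $\pm1$ in this equation, which again contradicts genericity.

Thus $z$ and $z'$ have the same inventory vector at $t_2$. ∎

## 6 Lower bounds

The orders of growth in Theorems 2 and 3 cannot be improved, even for one item and constant costs.

**Theorem 4.** *Let $N=1$, $c_t=0$, $h_t=1$, $K_t=2$ and $C_t=20$. Let the demands be i.i.d., equal to $0.9$, equal to $1$, or uniform on $[4,5]$, with probability $1/3$ each. Consider any progressive interval heuristic that breaks ties without using data beyond its current horizon. Then $5(z^H-z^*)$ stochastically dominates a binomial variable with parameters $\lfloor T/(7\tau)\rfloor$ and $3^{-\omega-5}$.*

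This model satisfies (A), (B1) and $D\le C$. For $\omega=0$ and $T\ge7\tau$, the expected gap per period is $\Omega(1/\tau)$. If $\tau=T^{o(1)}$ and $\omega\le(1-\varepsilon)\log_3T$ for a fixed $\varepsilon>0$, the heuristic is suboptimal with probability tending to one.

*Proof.* Call a demand in $[4,5]$ *large*. Without capacity limits, an optimal lot covers at most three periods, so the limits do not affect $z^*$. We may also relax them when bounding $z^H$ from below. Adding a missing setup in a period of large demand then reduces the cost of any plan. The problem therefore separates into segments that begin at large demands, and losses in different segments add.

Consider a segment of $n\ge3$ periods with demands (large, $1$, $0.9$, $1,\dots,1$). If the $0.9$ were $1$, a lot covering $k$ periods would cost $3k/2+(k-2)^2/2$. The smaller demand reduces this by $0.1$ for each period that it is carried.

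For even $n$, the optimum is $3n/2$, and every plan without a setup in the third period costs at least $3n/2+0.8$. For odd $n$, the optimum is $3n/2+0.3$, and every plan with a setup in the third period costs at least $3n/2+0.5$. So the wrong decision in the third period loses at least $1/5$.

Split the horizon into groups of $7\tau$ periods. In a group $(j,j+7\tau]$, choose $T_\ell\in(j+\tau+2,\,j+2\tau+2]$. The setup of period $r=T_\ell-\omega$ is decided for good in iteration $\ell$.

With probability $3^{-\omega-3}$, the demands in periods $r-2,\dots,T_\ell$ begin a segment of the above form. The continuations (large) and ($1$, large) give it lengths of opposite parity, and each has probability at least $1/9$. One of them makes the decision for period $r$ wrong.

All these periods lie in the group. Given the earlier groups, each group thus contributes a loss of at least $1/5$ with probability at least $3^{-\omega-5}$. ∎

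Finally, (A) alone does not give finite forecast horizons, and (B1) cannot be weakened to $h'_{it}\ge0$. Take two items, one demanded in odd periods and the other in even periods. Let the $D_t$ be i.i.d. uniform on $[1,2]$, with $C_t=5$ and $h_{it}=1$. Let $c_{it}=1$ when item $i$ is demanded in period $t$, and $c_{it}=0$ otherwise, so that $h'_{it}\in\{0,2\}$. Let $K_3=1.1$, and $K_t=1$ for $t\ne3$.

A unit needed in period $t$ costs $1$ if ordered in $t$ or $t-1$, and at least $3$ if ordered earlier. An optimal plan therefore uses a cheapest set of setups that contains period 1 and omits no two consecutive periods. For even $T\ge4$, the only such set is $\{1,3,\dots,T-1\}$. For odd $T$, the set $\{1,2,4,\dots,T-1\}$ is optimal, and no optimal set contains period 3. The correct decision in period 3 thus depends on the parity of $T$, however large $T$ is.
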